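# Reducing False-Name-Proof Combinatorial Auctions to Pricing Algorithms in Unlimited Supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prior-free auctions learn prices from bids, so anyone who can bid under several names can corrupt the data. We remove this incentive in unlimited-supply combinatorial auctions, assuming risk-neutral participants, binding bids and trusted randomness. For arbitrary monotone valuations and any finite class $\mathcal G$ of subadditive price lists with prices at most $h$, we give a mechanism in which one truthful bid is at least as good as any collection of bids. By withholding some revenue, it also removes the seller's incentive to insert or suppress bids. The seller receives at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}-3h\ln|\mathcal G|/\epsilon$ in expectation. In the worst case this additive term is optimal up to a constant, even when identities are verified.

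This mechanism needs exact optimization of profit plus a random bonus. A second reduction obtains false-name-proofness from one call to any approximation algorithm, with a larger additive term, when every bidder values the full set of items at 1 or more. For bounded i.i.d. valuations, one prior-free mechanism nearly matches the large-market revenue of every false-name-proof mechanism, even those that know the distribution. In contrast, randomizing over deterministic false-name-proof mechanisms is, in the worst case, at most a constant factor better than choosing an offer blindly.

*Key words:* Mechanism Design, Profit Maximization, Unlimited Supply, Combinatorial Auctions, False-Name Bids, Shill Bids, Perturbed Leader.

## 1 Introduction

A seller who does not know the demand for its goods can learn it from the bids. Balcan, Blum, Hartline and Mansour [4] made this idea into a general reduction from mechanism design to algorithm design. Extending the auction of [10], they divide the bidders at random, compute the best *offer* (price list) in a class $\mathcal G$ for each half, and present it to the other half. The auction is truthful. It earns a $1-\epsilon$ fraction of the optimal profit $\mathrm{OPT}_{\mathcal G}$ once that profit is of order $h\epsilon^{-2}\log|\mathcal G|$, where $h$ bounds the payment of one bidder.

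The incentive argument is that nobody affects the offer she receives. This fails when a bidder can open a second account. It also says nothing about a seller who invents bids. Can prices be learned when every participant may add as much data as they like?

The following example shows the difficulty. There are two items and two offers, with item prices $(2,0)$ and $(0,2)$. A lone additive bidder values each item at 2, so her utility is 2 under either offer. Suppose she bids for each item under a separate name. Each name then supports the offer that makes the other name's item free. Under random sampling her expected utility rises to 3.

Reducing the influence of each bid does not solve this. Suppose each name receives an offer with probability proportional to $\exp(\eta\cdot\text{profit on the other bids})$. Her expected utility is then $4e^{2\eta}/(1+e^{2\eta})$, which exceeds 2 for every $\eta>0$. The attack wastes no money, because she wants everything her names buy.

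Our reduction gives an honest bidder a larger benefit than splitting can produce. We select one offer for the whole market by maximizing a perturbed profit. Each order is filled with a probability that increases slightly with its price. If a bidder places part of her spending under other names, her own order becomes more likely to be filled, but by less than if she had added that spending to the order itself. The seller is paid a convex function of the offers' profits, chosen so that invented bids cost at least as much as they bring in.

**Our contributions:** Throughout, supply is unlimited, offers are subadditive with prices at most a known $h$, bids are binding, and coins are trusted. Incentive and profit guarantees are in expectation.

**Generic Reduction:** Every finite class has a false-name-proof and shill-proof mechanism that pays the seller $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ once $\mathrm{OPT}_{\mathcal G}\ge 12h\epsilon^{-2}\ln|\mathcal G|$ (Theorem 1 and Corollary 2). This is the convergence rate of [4], now without verified identities. The mechanism needs an exact algorithm for profit plus a bonus, and the sharpest bound uses a separate bonus for each offer.

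**Approximation Algorithms:** If all values for the full set of items are at least 1, one call to any $\beta$-approximation algorithm gives a false-name-proof mechanism with profit at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta-8h^2\epsilon^{-2}\ln|\mathcal G|$ (Theorem 7). Here the seller is trusted.

**Combinatorial Auctions:** For item pricing of $m$ items, the convergence rate is $\tilde O(hm/\epsilon^2)$ when the optimum is at least the number of bidders (Corollary 8). We can also dispense with a prescribed class. For i.i.d. valuations bounded by $h$, one mechanism comes within $\epsilon h$ per bidder of the large-market revenue of every false-name-proof mechanism (Theorem 10). This last result is not computationally efficient.

**Lower Bounds:** The additive term in Theorem 1 is tight in the worst case, and its guarantees cannot be met without withholding money (Theorem 12). If false-name-proofness must hold for every outcome of the coins, there are classes for which no mechanism guarantees more than a $7/|\mathcal G|$ fraction of the optimum (Theorem 13).

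**Related Work:** Yokoo, Sakurai and Matsubara [21] showed that false-name-proofness conflicts with efficiency in combinatorial auctions. Pan et al. [17] prove strong restrictions even for a single item. Chawla, Teng and Tzamos [6] study menus that a single buyer with a known distribution may use repeatedly. Deterministic menus of this kind are subadditive price lists.

The closest work on prior-free profit is by Lavi, Sattath and Zohar [14]. For a single good, they ask for high revenue together with resistance to split bids and to bids inserted or removed by the seller. Their analysis and Yao's [20] give approximate incentive guarantees under distributional assumptions. Akbarpour and Li [2] and Komo, Kominers and Roughgarden [13] prove impossibility results for optimal single-item auctions with an untrusted seller. Withholding ("burning") revenue is an established tool in transaction fee mechanisms [18,7]. We know of no earlier prior-free mechanism for combinatorial bidders that is exactly false-name-proof and earns nearly optimal profit.

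Several ingredients are borrowed:

- The perturbation is that of Kalai and Vempala [12]. McSherry and Talwar [15] used noisy selection for approximately truthful pricing.
- Serving a bid only when it could not have changed the selection follows the consensus and cross-checking methods [8,11].
- The seller's payout resembles a convex cost function for a market maker [1].
- Theorem 7 mixes a low-influence mechanism with a strict deterrent, as in [16], and bounds a name's influence by its cost, as in [19].
- Section 4 uses the price-discounting argument that [4] credits to Nisan.

**Structure of this paper:** Section 2 gives the model and Section 3 the reductions. Sections 4 and 5 treat combinatorial and attribute auctions. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Model, Notation, and Definitions

### 2.1 Bidders and Offers

There is a set $J$ of $m$ items, each in unlimited supply at no cost. A *valuation* is a monotone function $v:2^J\to\mathbb R_+$ with $v(\emptyset)=0$. Utilities are quasi-linear. A *bid* $i$ reports a valuation $v_i$. We write $S$ for a set of $n$ bids, in which valuations may repeat.

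An *offer* $g$ is a price list $p_g:2^J\to[0,h]$ with $p_g(\emptyset)=0$ and
$$p_g(X\cup Y)\le p_g(X)+p_g(Y).$$
Subadditivity says that the list, if simply posted, gives no reason to split a purchase. Let $g(i)$ be the price of a bundle maximizing $v_i(X)-p_g(X)$, with ties broken toward higher prices. Put $g(S)=\sum_{i\in S}g(i)$ and $\mathrm{OPT}_{\mathcal G}=\sup_{g\in\mathcal G}g(S)$.

A subadditive list $p$ with larger prices can be *capped*, that is, replaced by the subadditive list $\min(p,h)$. A bidder who paid $c$ then pays at least $\min(c,h)$. Indeed, if her new choice costs less than $h$, its price has not changed, so her old choice is still optimal at its old price.

The class $\mathcal G$ and all parameters are fixed before bidding. They may not depend on $n$, which the participants can manipulate.

### 2.2 Mechanisms and Incentives

A *mechanism* maps each finite set of bids to random bundles $X_i$, payments $P_i\ge0$, and a *payout* $\Pi\le\sum_iP_i$ to the seller. The remainder is *withheld*, for instance given to an outside party. The coins are tossed after the bids are final, and the rule is executed faithfully. Mechanisms are measurable and, except in Theorem 13, treat names symmetrically.

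**Definition 1** *A mechanism is* false-name-proof *if for every $S$ and every valuation $v$, the expectation of*
$$v\Big(\bigcup_{j\in F}X_j\Big)-\sum_{j\in F}P_j$$
*on input $S\cup F$ is maximized, over all finite sets $F$ of additional bids, by a single bid reporting $v$. It is* truthful *if this holds over sets with $|F|\le1$.*

Taking $F=\emptyset$ shows that both notions include individual rationality.

**Definition 2** *A mechanism is* shill-proof *if for every $S$, every $S'\subseteq S$ and every finite set $F$ of additional bids, the expectation of $\Pi-\sum_{j\in F}P_j$ on input $S'\cup F$ is at most the expectation of $\Pi$ on input $S$.*

In both definitions the deviator may know all the other bids and may use any number of names.

## 3 Generic Reductions

Let $\mathcal G$ be finite. Label its offers by distinct words $(g_1,\dots,g_d)$ over an alphabet of size $L$. The choice $d=1$, $L=|\mathcal G|$ is always available. For item pricing it is natural to use one letter per item. Fix $0<\epsilon\le1/2$ and set
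$$\eta=\frac{\epsilon}{3h},\qquad \psi(c)=-\frac1\eta\ln(1-2\eta c),\qquad H=h+\psi(h),\qquad \lambda=e^{-\eta H}.$$
On $[0,h]$ the function $\psi$ is increasing and satisfies $\psi(c)\ge2c$. Also,
$$\lambda=e^{-\eta h}(1-2\eta h)\ge1-\epsilon\ge\tfrac12 .$$

*Leaders.* Let $\gamma$ be a $d\times L$ array of independent exponential random variables of mean $d/\eta$. The *bonus* of $g$ is $\gamma(g)=\sum_k\gamma_{k,g_k}$. Let $\mathbf 1_g$ be the indicator array of these $d$ entries. The *leader* of $S$ is the offer maximizing $g(S)+\gamma(g)$. It is almost surely unique, and we ignore ties.

For $t\ge0$, say that $g$ *leads $S$ by $t$* if the array $\gamma-t\mathbf 1_g$ is nonnegative and $g$ is the leader of $S$ when that array replaces $\gamma$.

*Orders.* The *fallback* gives a bid all of $J$ at price $h$ if $v(J)>h$, and otherwise gives it nothing at price 0. Its utility is $u^0(v)=\max(v(J)-h,0)$. The *order* of $v$ under $g$ is a bundle attaining
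$$M_g(v)=\max_{X\subseteq J}\ \frac{v(X)-p_g(X)-u^0(v)}{1-2\eta\,p_g(X)},\tag{1}$$
with ties broken toward higher prices and then by a fixed rule. Let $c_g(i)$ be the price of the order of bid $i$.

The mechanism $\mathrm{Lead}_{\mathcal G}$ is as follows.

0. Collect the bids $S$.
1. Draw $\gamma$ and compute the leader $g$ of $S$.
2. For each bid $i$, test whether $g$ leads $S\setminus\{i\}$ by $H-\psi(c_g(i))$. If so, *fill* the bid: give it its order and charge $c_g(i)$. Otherwise give it the fallback.
3. If $g$ leads $S$ by $H$, pay the seller $g(S)+\gamma'(g)-\max_{g'}\gamma'(g')$, where $\gamma'=\gamma-H\mathbf 1_g$. Otherwise pay the seller nothing.

**Note 1:** The mechanism makes at most $n+3$ calls to an algorithm that maximizes profit plus bonus. It also solves the one-bidder problem (1) once per bid.

**Note 2:** The denominator in (1) accounts for the higher probability of filling an expensive order. The mechanism therefore places the order that the bidder would choose for herself.

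### 3.1 Generic Analysis

**Theorem 1** *For every finite class $\mathcal G$ of offers and $0<\epsilon\le1/2$, the mechanism $\mathrm{Lead}_{\mathcal G}$ is false-name-proof and shill-proof. Its payout lies between zero and the sum of the payments. On every input,*
$$\mathbf E[\Pi]\ \ge\ (1-\epsilon)\,\mathrm{OPT}_{\mathcal G}-\frac{3h}{\epsilon}\,d^2\ln L .$$
*In particular, with $d=1$ and $L=|\mathcal G|$ the additive term is $3h\ln|\mathcal G|/\epsilon$.*

Using the parameter $\epsilon/2$ gives the convergence rate.

**Corollary 2** *For every finite class $\mathcal G$ of offers and $0<\epsilon<1$, some false-name-proof and shill-proof mechanism has expected payout at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}$ whenever $\mathrm{OPT}_{\mathcal G}\ge12h\epsilon^{-2}\ln|\mathcal G|$.*

The proof of Theorem 1 uses three lemmas. The first bounds what a bidder can obtain for a given total payment.

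**Lemma 3** *For every offer $g$ and every bid $i$ with valuation $v$, we have $0\le M_g(v)\le h$ and $g(i)\le c_g(i)\le h$. Moreover, for every bundle $X$ and every $P\ge p_g(X)$,*
$$v(X)-P-u^0(v)\le M_g(v)\,(1-2\eta P).\tag{2}$$

*Proof:* The numerator in (1) is nonnegative at $X=\emptyset$ or at $X=J$, so $M_g(v)\ge0$. At a bundle of price $p$ the numerator is at most $h-p\le h(1-2\eta p)$, so $M_g(v)\le h$.

The bundle defining $g(i)$ has the largest numerator, and that numerator is nonnegative. No cheaper bundle can have a larger ratio. The tie-breaking rule therefore gives $c_g(i)\ge g(i)$.

Finally, put $p=p_g(X)$. The left side of (2) is at most $M_g(v)(1-2\eta p)-(P-p)$. This is at most the right side, because $2\eta M_g(v)\le1$. □

The next lemma expresses all events concerning a fixed offer $g$ through one exponential variable. Write
$$\gamma=\gamma^0+\tau\mathbf 1_g,\qquad \tau=\min_k\gamma_{k,g_k}.$$
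By memorylessness, $\tau$ is independent of $\gamma^0$, and $\Pr[\tau\ge t]=e^{-\eta t}$ for $t\ge0$.

**Lemma 4** *Fix $g$ and $\gamma^0$. There is a function $\theta\ge0$ on sets of bids such that $g$ leads $S$ by $t$ exactly when $\tau\ge\theta(S)+t$. For disjoint $S$ and $F$,*
$$\theta(S)-g(F)\le\theta(S\cup F)\le\theta(S)+h|F|.\tag{3}$$
*On input $S$, the event that $g$ is the leader and bid $i$ is filled is $\{\tau\ge\tau_i\}$, where*
$$\tau_i=\theta(S\setminus\{i\})+H-\psi(c_g(i))\ \in\ [\theta(S),\ \theta(S)+H].\tag{4}$$

*Proof:* For $g'\ne g$, let $\mathrm{dist}(g,g')\ge1$ be the number of positions where the two words differ. Adding $t\mathbf 1_g$ to an array increases the bonus of $g$ relative to $g'$ by $t\cdot\mathrm{dist}(g,g')$. So the first claim holds with
$$\theta(S)=\max\Big\{0,\ \max_{g'\ne g}\frac{g'(S)-g(S)+\gamma^0(g')-\gamma^0(g)}{\mathrm{dist}(g,g')}\Big\}.$$
Adding $F$ changes each numerator by an amount in $[-g(F),h|F|]$, which proves (3).

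By (3) we have $\tau_i\ge\theta(S\setminus\{i\})+h\ge\theta(S)$. Thus $\tau\ge\tau_i$, which is the test in Step 2, already implies that $g$ is the leader of $S$. The upper bound in (4) follows from $\theta(S\setminus\{i\})\le\theta(S)+g(i)$ and $\psi(c_g(i))\ge g(i)$. □

**Lemma 5** *$\mathrm{Lead}_{\mathcal G}$ is false-name-proof.*

*Proof:* Fix the other bids $S$, a true valuation $v$, and a nonempty set $F$ of bids. Let $W$ be the bidder's utility on input $S\cup F$, minus $u^0(v)$. Fix an offer $g$, condition on $\gamma^0$, and write $M=M_g(v)$. We show that
$$\mathbf E\big[W\cdot\mathbf 1\{g\text{ is the leader of }S\cup F\}\big]\le\lambda M e^{-\eta\theta(S)},\tag{5}$$
with equality for a single truthful bid. The right side is nonnegative and does not depend on $F$. Averaging over $\gamma^0$ and summing over $g$ therefore proves the lemma, including the comparison with $F=\emptyset$.

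If no bid of $F$ is filled, the bidder either receives nothing or pays at least $h$. In both cases $W\le0$.

Take the thresholds (4) for the input $S\cup F$, and let bid 1 have the smallest threshold in $F$. Put
$$c=c_g(1),\qquad c'=\sum_{j\in F\setminus\{1\}}c_g(j).$$
The event that $g$ is the leader and some bid of $F$ is filled is $\{\tau\ge\tau_1\}$. By (3) and Lemma 3, $\theta(S\cup F\setminus\{1\})\ge\theta(S)-c'$. Hence
$$\Pr[\tau\ge\tau_1]\le\lambda e^{-\eta\theta(S)}\,\frac{e^{\eta c'}}{1-2\eta c}.\tag{6}$$

Condition on this event. Let $X$ be the union of the bidder's bundles and $P$ her total payment. Every bid, filled or not, pays at least the $p_g$-price of what it receives. Subadditivity gives $P\ge p_g(X)$, so $W\le M(1-2\eta P)$ by (2).

Bid 1 is filled. By (4), all thresholds are at most $\tau_1+H$. So all of $F$ is filled with conditional probability at least $\lambda\ge1/2$, and the conditional expectation of $P$ is at least $c+c'/2$. Therefore
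$$\mathbf E[W\mid\tau\ge\tau_1]\le M(1-2\eta c-\eta c')\le M(1-2\eta c)(1-\eta c')\le M(1-2\eta c)\,e^{-\eta c'}.\tag{7}$$
The last expression is nonnegative. Multiplying it by (6) gives (5).

For a single truthful bid, $c'=0$ and (6) is an equality. Also $W=M(1-2\eta c)$ when the bid is filled, and $W=0$ otherwise. So (5) is an equality. □

*Proof of Theorem 1:* By Lemma 5, it remains to analyze the payout. Define
$$\phi_S(\gamma)=\max_g\,[g(S)+\gamma(g)]-\max_g\gamma(g).$$
This is nondecreasing in $S$, and it lies in $[0,g(S)]$ when $g$ is the leader of $S$.

Suppose $g$ leads $S$ by $H$. The payout is then $\phi_S(\gamma-H\mathbf 1_g)\in[0,g(S)]$. By (4) every bid is filled, so the payments total at least $g(S)$. This proves that the payout is affordable.

By Lemma 4 and memorylessness, every nonnegative function $f$ satisfies
$$\mathbf E\big[f(\gamma-H\mathbf 1_g)\,\mathbf 1\{g\text{ leads }S\text{ by }H\}\big]=\lambda\,\mathbf E\big[f(\gamma)\,\mathbf 1\{g\text{ is the leader of }S\}\big].\tag{8}$$
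Taking $f=\phi_S$ and summing over $g$ gives $\mathbf E[\Pi]=\lambda\mathbf E[\phi_S]$.

Now suppose the seller submits $S'\cup F$ with $S'\subseteq S$. Let $\hat g$ be the leader of this input. By (8) with $f=1$, the bids in $F$ pay at least $\lambda\mathbf E[\hat g(F)]$ in expectation. For every $\gamma$,
$$\phi_{S'\cup F}(\gamma)-\hat g(F)=\hat g(S')+\gamma(\hat g)-\max_g\gamma(g)\le\phi_{S'}(\gamma)\le\phi_S(\gamma).$$
Taking expectations and multiplying by $\lambda$ proves shill-proofness.

Finally, let $g^*$ be optimal for $S$. Its expected bonus is $d^2/\eta$. The largest entry in a row of $\gamma$ has expectation at most $(d/\eta)(1+\ln L)$. Thus
$$\mathbf E[\phi_S]\ge\mathrm{OPT}_{\mathcal G}+\frac{d^2}{\eta}-\frac{d^2}{\eta}(1+\ln L)=\mathrm{OPT}_{\mathcal G}-\frac{3h}{\epsilon}d^2\ln L .$$
The theorem follows from $1-\epsilon\le\lambda\le1$. □

These proofs use only that $g(i)$ is determined by $g$ and bid $i$, and that $0\le g(i)\le c_g(i)$. This gives some freedom that is useful for computation.

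**Observation 6** *Theorem 1 remains true if $g(i)$ is replaced, in the definitions of the leader, the payout and $\mathrm{OPT}_{\mathcal G}$, by any score in $[0,g(i)]$ that depends only on $g$ and bid $i$.*

### 3.2 Using Approximation Algorithms

An arbitrary approximation algorithm may change its output completely in response to one bid. We therefore show it only a small sample, and we occasionally hold a sale in which a second name is a pure loss. Given a deterministic algorithm $\mathcal A$, the mechanism $\mathrm{Sale}_{\mathcal A}$ is as follows.

1. With probability $\alpha=\epsilon/2$, give every bid all of $J$ at price 1 and stop.
2. Otherwise put each bid in a sample $S_1$ independently with probability $\rho=\epsilon/(4h)$.
3. Give the sampled bids the fallback. Give every other bid its favorite bundle under the offer $\mathcal A(S_1)$, at that offer's price.

The seller keeps all payments. Let $N_{\mathcal A}(S)\le|\mathcal G|$ be the number of distinct vectors $(g(i))_{i\in S}$ among the offers that $\mathcal A$ returns on subsets of $S$.

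**Theorem 7** *Let $h\ge1$ and $0<\epsilon<1$, and suppose all valuations, true or reported, satisfy $v(J)\ge1$. Then $\mathrm{Sale}_{\mathcal A}$ is false-name-proof for every algorithm $\mathcal A$ that returns offers. If $\mathcal A$ is a $\beta$-approximation for a possibly infinite class $\mathcal G$, the expected profit is at least*
$$(1-\epsilon)\frac{\mathrm{OPT}_{\mathcal G}}{\beta}-\frac{8h^2}{\epsilon^2}\ln N_{\mathcal A}(S).$$

*Proof:* A bidder with one name cannot affect the options presented to her. So truthful bidding is optimal among single bids, and it gives nonnegative utility.

Suppose she uses $k\ge2$ names. Step 1 costs her an extra $\alpha(k-1)$ in expectation. For the other branch, fix the sampled bids of everyone else. Let $u\ge u^0(v)$ be her best utility under the offer computed from those bids. Truthful bidding gives $u^0(v)+(1-\rho)(u-u^0(v))$.

With probability at most $1-\rho$, none of her names is sampled, and subadditivity bounds her utility by $u$. With the remaining probability, at most $k\rho$, her utility is at most $v(J)\le u^0(v)+h$. Her gain in this branch is therefore at most $k\rho h=k\epsilon/4\le\alpha(k-1)$. This proves false-name-proofness.

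For the profit, put $\kappa=\ln(1+\alpha)$. Since $(1+\alpha)^x\le1+\alpha x$ on $[0,1]$, every fixed $g$ satisfies
$$\mathbf E\big[e^{\kappa g(S_1)/h}\big]\le e^{\alpha\rho g(S)/h}.$$
Let $\hat g=\mathcal A(S_1)$. Summing over the possible vectors and applying Jensen's inequality gives
$$\mathbf E[\kappa\hat g(S_1)-\alpha\rho\,\hat g(S)]\le h\ln N_{\mathcal A}(S).$$
The expected profit in Step 3 is therefore at least
$$\mathbf E[\hat g(S)-\hat g(S_1)]\ge\Big(\frac\kappa\alpha-\rho\Big)\frac{\mathbf E[\hat g(S_1)]}{\rho}-\frac{h\ln N_{\mathcal A}(S)}{\alpha\rho}.$$
Here $\kappa/\alpha-\rho\ge1-\alpha$ and $\mathbf E[\hat g(S_1)]\ge\rho\,\mathrm{OPT}_{\mathcal G}/\beta$. Step 3 is reached with probability $1-\alpha$, and $(1-\alpha)^2\ge1-\epsilon$. □

## 4 Combinatorial Auctions

### 4.1 Item Pricing

Let $\mathrm{OPT}_{\rm item}$ be the supremum of the profit over all nonnegative item prices, counting each bidder's payment up to $h\ge1$. The price grid in [4] depends on $n$, so we need a variant that does not.

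**Corollary 8** *Let $0<\epsilon\le1/2$. For arbitrary monotone valuations, there is a false-name-proof and shill-proof mechanism whose expected payout, whenever $\mathrm{OPT}_{\rm item}\ge n$, is at least*
$$(1-\epsilon)\mathrm{OPT}_{\rm item}-\frac{15hm}{\epsilon}\ln L,\qquad L=O\big(\epsilon^{-2}\log(hm/\epsilon)\big).$$
*With $m^2$ in place of the factor $m$, it suffices to use one bonus for each pair of an item and a price.*

*Proof:* Put $\delta=\epsilon/5$. The grid consists of 0 and the numbers $h(1-\delta^2)^t\ge\delta^2/m$ for integers $t\ge0$. Let $L$ be its size, and let $\mathcal G$ contain the item pricings on this grid, capped at $(1-\delta)h$.

Take any item pricing capped at $h$, with price list $p$. We may assume each item price is at most $h$. Multiply the item prices by $1-\delta$ and round down to the grid. The resulting list $p'$ in $\mathcal G$ satisfies
$$(1-\delta)(1-\delta^2)\,p-\delta^2\le p'\le(1-\delta)\,p .$$
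Suppose a bidder chooses $X$ under $p$ and $X'$ under $p'$. Adding her two optimality conditions gives the middle inequality in
$$\delta p(X)\le p(X)-p'(X)\le p(X')-p'(X')\le(\delta+\delta^2)p(X')+\delta^2 .$$
So $p(X')\ge(p(X)-\delta)/(1+\delta)$, and hence $p'(X')\ge(1-2\delta)p(X)-2\delta$. Summing over bidders gives $\mathrm{OPT}_{\mathcal G}\ge(1-4\delta)\mathrm{OPT}_{\rm item}$. Apply Theorem 1 with parameter $\delta$, using words of length 1 or $m$. □

Observation 6 lets us use the algorithm of Balcan and Blum [3] while keeping both incentive properties. Running time below counts real arithmetic, logarithms and sampling at unit cost.

**Corollary 9** *Let $\mathcal G$ be the item pricings, capped at $h$, over a set of $L$ prices in $[0,h]$ that contains 0, and let $0<\epsilon\le 1/2$. For single-minded bidders with bundles of size at most $k$, there is a polynomial-time false-name-proof and shill-proof mechanism with expected payout at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/(ek)-3hm^2\ln L/\epsilon$.*

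*Proof:* Put each item in a set $Q$ independently with probability $1/k$. Keep only the offers that charge 0 outside $Q$. Give a bid the score $g(i)$ if its bundle meets $Q$ in exactly one item, and 0 otherwise. With one letter per item, score plus bonus can be maximized separately for each item. In (1) it suffices to compare the desired bundle with the empty one.

Each item of a desired bundle is that bundle's only item in $Q$ with probability at least $1/(ek)$. A bidder who bought under the optimal pricing still buys when the prices outside $Q$ are set to 0. So the expected optimal score is at least $\mathrm{OPT}_{\mathcal G}/(ek)$. Apply Observation 6 for each $Q$. □

### 4.2 Competing with All False-Name-Proof Mechanisms

A general mechanism can sell lotteries, correlate them across names, and exploit knowledge of the distribution. We show that our reduction nearly matches any such mechanism that has to work at all large market sizes.

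**Theorem 10** *For every $m$, $h$ and $0<\epsilon<1$, there are a false-name-proof and shill-proof mechanism $\mathcal M^*$ and a number $n_0$ with the following property. Let $\mathcal D$ be any distribution over valuations with $v(J)\le h$. Let $\mathcal M$ be any false-name-proof mechanism, and let $R_k$ be its expected total payment on $k$ independent draws from $\mathcal D$. On $n\ge n_0$ independent draws, the expected payout of $\mathcal M^*$ is at least*
$$n\Big(\liminf_{k\to\infty}\frac{R_k}{k}-\epsilon h\Big).$$

*Proof:* Scale so that $h=1$, and put $\delta=\epsilon/10$. Partition the valuations bounded by 1 into $K$ measurable cells of diameter at most $\delta^2$ in the maximum norm. Let $r=\lceil2^{mK}/\delta^2\rceil$.

*The mechanism.* Use the virtual items $J\times[r]$. A virtual bundle $Y$ is a list of $r$ ordinary bundles $Y(\omega)$, and its value is $\bar v(Y)=\frac1r\sum_\omega v(Y(\omega))$.

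An offer is specified by a set $C$ of cells and, for each $a\in C$, a virtual bundle $Y_a$ and a multiple $q_a\in[0,1]$ of $\delta^2/K$. For $T\subseteq C$ write $Y_T=\bigcup_{a\in T}Y_a$ and $q_T=\sum_{a\in T}q_a$. The price list is
$$p(Y)=\min\big(\{1\}\cup\{q_T:T\subseteq C,\ Y\subseteq Y_T\}\big),$$
which is subadditive. These offers form a finite class $\mathcal G$ that depends only on $m$ and $\epsilon$.

The mechanism $\mathcal M^*$ runs $\mathrm{Lead}_{\mathcal G}$ with parameter $\delta$ and $d=1$ on the valuations $\bar v$. It then draws one uniform $\omega$ for the whole market and delivers $Y(\omega)$ in place of each $Y$. Evaluation at a common $\omega$ commutes with unions, so both incentive properties carry over.

*Extracting a menu from $\mathcal M$.* Let $R=\liminf R_k/k$, and let $C$ be the set of cells of positive probability. Let $S$ contain a Poisson number of draws from $\mathcal D$, with mean $t$. For each $a\in C$, independently draw $w_a$ from $\mathcal D$ conditioned on $a$. Write $F_T=\{w_a:a\in T\}$. Run $\mathcal M$ on $S\cup F_C$. Let $Z_a$ be the random bundle given to $w_a$, and let $P_a$ be its overall expected payment. Define $Z_T$ by union and $P_T$ by summation.

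The cell counts of $S$ are independent Poisson variables. Given the counts, the bids are independent within their cells. Shifting a Poisson variable by one changes its law by $o(1)$ in total variation as its mean grows. Hence, for every $T\subseteq C$, the laws of $S$ and $S\cup F_{C\setminus T}$ are within $o(1)$ as $t\to\infty$. By individual rationality, each bid's expected payment lies in $[0,1]$ on every input that occurs here. So exchanging these two laws changes each expectation below by $o(1)$.

Fix a cell $a\in C$ and a valuation $v$ in it. A bidder drawn from cell $a$ and facing $S$ does not gain by submitting an independent copy of $F_T$. Evaluate the bundles on both sides of this inequality with $v$, at a cost of $\delta^2$ on each side. Then exchange the laws as above. For $t$ large enough, uniformly in $a$, $v$ and $T$, we obtain
$$\mathbf E[v(Z_a)]-P_a\ge\mathbf E[v(Z_T)]-P_T-3\delta^2 .\tag{9}$$

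For a Poisson sample, the expected total payment is $t$ times the expected payment of one extra draw added to it. That total is at least $t(R-o(1))$. So for large $t$ we also have
$$\sum_{a\in C}\mathcal D(a)P_a\ge R-\delta^2.\tag{10}$$

*Converting the menu into an offer.* The joint law of $(Z_a)_{a\in C}$ has at most $2^{mK}$ atoms. Round its probabilities to multiples of $1/r$, changing it by at most $\delta^2$ in total variation. This defines virtual bundles $Y_a$, and (9) becomes
$$\bar v(Y_a)-P_a\ge\bar v(Y_T)-P_T-5\delta^2.\tag{11}$$
Let $q_a$ be $(1-\delta)P_a$ rounded down to a multiple of $\delta^2/K$. Let $g\in\mathcal G$ be the resulting offer.

Under $g$, a bidder $v$ in cell $a$ either pays $1\ge P_a$, or pays $q_T$ for some $T$ with $\bar v(Y_T)-q_T\ge\bar v(Y_a)-q_a$. In the second case, adding (11) gives
$$\delta P_T+\delta^2\ge P_T-q_T\ge P_a-q_a-5\delta^2\ge\delta P_a-5\delta^2 .$$
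So $P_T\ge P_a-6\delta$, and $q_T\ge(1-\delta)P_T-\delta^2\ge P_a-7\delta$.

By (10), the offer $g$ earns at least $R-8\delta$ per bidder in expectation. For $n\ge n_0=3\delta^{-2}\ln|\mathcal G|$, Theorem 1 gives an expected payout of at least $n(R-10\delta)$. □

## 5 Attribute Auctions

In an attribute auction each bid carries an attribute $x$, and an offer specifies a subadditive list $p_g^x$ for each $x$. We allow false bids to carry any attributes. We assume that goods are checked on delivery: a bidder pays for all her bids, but can use only goods sold under her true attribute.

Compute $g(i)$ and $c_g(i)$ from the list for the attribute of bid $i$. Lemma 4 and the analysis of the payout are unchanged. Subadditivity was used only to show that a bidder's total payment is at least the price of the bundle she obtains. This still holds for her usable bundle and her own list, since her other payments are nonnegative. So Theorems 1 and 7 apply.

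Theorem 7 also covers the infinite classes studied in [4]. Consider offers for one good that choose $k$ disjoint markets from a set system of VC-dimension $D\ge1$. Each market, and the remainder, receives one of $L$ prices in $[0,h]$. For $n\ge D$, Sauer's lemma bounds $N_{\mathcal A}(S)$ by $L^{k+1}(en/D)^{kD}$.

**Corollary 11** *For this class, with values at least 1 and goods checked on delivery, any $\beta$-approximation algorithm gives a false-name-proof mechanism whose expected profit for $n\ge D$ is at least*
$$(1-\epsilon)\frac{\mathrm{OPT}_{\mathcal G}}{\beta}-\frac{8h^2}{\epsilon^2}\Big((k+1)\ln L+kD\ln\frac{en}{D}\Big).$$

## 6 Lower Bounds

### 6.1 The Additive Term and the Withheld Money

Part (a) below is the usual argument with two equally profitable prices (compare [5]). Part (b) shows that the seller cannot be allowed to keep all payments.

**Theorem 12** *Let $\mathcal G$ be the $2^m$ item pricings with prices in $\{h/2,h\}$, capped at $h$, and let $0<\epsilon\le1/28$. Suppose a truthful mechanism has expected payout at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}-A$ on every input. Then:*

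*(a) $A\ge hm/(800\epsilon)$.*

*(b) If the mechanism is also shill-proof, then on some input it withholds at least $hm/(800\epsilon)$ in expectation.*

*Proof:* Let $k=\lfloor1/(28\epsilon)\rfloor^2$, so that $\sqrt k\ge1/(56\epsilon)$ and $\epsilon k\le\sqrt k/28$. For each item take $k$ bidders who want only that item. Their values are independent and uniform on $\{h/2,h\}$. Call this input $S$.

Fix all bids but one. Let $x_L,x_H$ be that bidder's winning probabilities at her two values, and let $P_L,P_H$ be her expected payments. Truthfulness gives
$$P_L\le hx_L/2,\qquad P_L\le P_H\le P_L+h(x_H-x_L).$$
Thus $P_L+P_H\le h$, and the expected payout is at most $mkh/2$.

If $B$ of the bidders for an item have value $h$, the best price for that item earns $kh/2+h(B-k/2)^+$. A sum $Z$ of $k$ independent random signs satisfies $\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}/(\mathbf EZ^4)^{1/2}\ge\sqrt{k/3}$. So $\mathbf E(B-k/2)^+\ge\sqrt k/7$, and
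$$\mathbf E[\mathrm{OPT}_{\mathcal G}]\ge mkh/2+mh\sqrt k/7.$$
It follows that $A\ge mh\big((1-\epsilon)\sqrt k/7-\epsilon k/2\big)\ge mh\sqrt k/14$. This proves (a).

For (b), let $p_j(S)$ be the best price for item $j$, taking $h/2$ in a tie. For every $j$, let the seller add $N$ bids of value $p_j(S)$ for item $j$. Write $p_j(S)-\Delta_j(S)$ for the expected payment of each such bid, where $\Delta_j(S)\ge0$. The payout guarantee on the enlarged input gives
$$\sum_j\Delta_j(S)\le\epsilon mh+(A+mkh)/N .$$

By symmetry, a real bid for item $j$ with value $p_j(S)$ also pays $p_j(S)-\Delta_j(S)$. Let $S^i$ denote $S$ with the value of bid $i$ flipped. If bid $i$ has value $h>p_j(S)$, then $S^i$ has the same best prices as $S$. Since $P_H\ge P_L$, that bid pays at least $p_j(S)-\Delta_j(S^i)$.

Each $S^i$ is distributed as $S$. So, as $N\to\infty$, the real bids pay at least $\mathbf E[\mathrm{OPT}_{\mathcal G}]-2k\epsilon mh-o(1)$ in expectation, where the optimum refers to $S$.

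The deviating seller's net income is the real bids' payments minus the withheld amount. Shill-proofness bounds its expectation by $mkh/2$. The expected withheld amount is therefore at least
$$mh\big(\sqrt k/7-2\epsilon k\big)-o(1)\ge\frac{hm}{784\epsilon}-o(1).\qquad\square$$

### 6.2 Incentives for Every Outcome of the Coins

The mechanisms of [4] remain truthful after their coins are revealed. No such strengthening of our results is possible. In the next theorem, mechanisms may inspect names, which come from an infinite set. Definition 1 is then required for every choice of unused names.

**Theorem 13** *Let $T\ge2$ be an integer and $h\ge T^T$. Consider one good, values in $[1,h]$, and the class $\mathcal G$ of the $T$ prices $z_t=h/T^t$ for $1\le t\le T$. Suppose a randomization over deterministic false-name-proof mechanisms collects at least $c\,\mathrm{OPT}_{\mathcal G}-A$ in expectation on every input, for some finite $A$. Then $c\le7/T$.*

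Posting a uniformly random offer, without reading the bids, already achieves $c=1/T$.

*Proof:* Fix a deterministic false-name-proof mechanism and a set $S$ of bids. A losing newcomer pays nothing. A winning newcomer pays an amount $f(S)\le h$ that depends on neither her bid nor her name. Put $f(S)=h$ if no newcomer can win. A newcomer wins if her value exceeds $f(S)$ and loses if it is below $f(S)$.

We claim that adding a bid $y$ of value $z<f(S)/2$ cannot decrease $f$. Suppose it does. Let $x$ be a bid of value $h$ under any other unused name. A bidder of value $h$ who submits $\{x,y\}$ wins through $x$ for less than $f(S)$. Since she cannot gain, $y$ must also win. Hence $f(S\cup\{x\})\le z$. But then she can submit two such bids $x,x'$ and win for a total of at most $2z<f(S)$, a contradiction.

Now create $T$ pools of named bids, where pool $t$ contains $N_t$ bids of value $z_t$. Choose the sizes so that
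$$A+h\sum_{s<t}N_s\le\frac{N_tz_t}{2T}\qquad\text{for every }t.$$
Let each bid be present independently with probability $1/2$. Let $S_t$ be the set of present bids in pools $1,\dots,t$. Define $\chi_t(S)=f(S)\,\mathbf 1\{f(S)\le z_t\}$.

If $f(S_t)>2z_t/T$, the claim shows that $f$ never decreases as later pools are added. In that case $\chi_s(S_s)=0$ for all $s>t$. So at most one of the ratios $\chi_t(S_t)/z_t$ exceeds $2/T$, and their sum is at most 3. Averaging over the mechanism and the bids, some $t$ satisfies $\mathbf E[\chi_t(S_t)]\le3z_t/T$.

On input $S_t$, the expected payment of a bid $i$ in pool $t$ is at most
$$\mathbf E\big[\mathbf 1\{i\in S_t\}\,\chi_t(S_t\setminus\{i\})\big]=\mathbf E\big[\mathbf 1\{i\notin S_t\}\,\chi_t(S_t)\big]\le3z_t/T .$$
The expected optimum on $S_t$ is at least $N_tz_t/2$. For $c>0$, the assumed guarantee therefore gives
$$\frac{cN_tz_t}{2}\le\frac{3N_tz_t}{T}+h\sum_{s<t}N_s+A\le\frac{7N_tz_t}{2T}.\qquad\square$$

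## 7 Conclusions, Discussion, and Open Problems

In unlimited supply, prices for arbitrary combinatorial bidders can be learned without verifying who submitted the data. For finite subadditive classes, the worst-case convergence rate is the same as with verified identities. Unlike the basic auction of [4], our mechanisms take $h$ and $\epsilon$ as parameters, and their guarantees hold in expectation. Theorem 13 shows that the incentive guarantee cannot be made to hold for every outcome of the coins.

We have considered deviations by one party at a time. Known results limit what can be added, even for a single good. Resistance to bidders who exchange side payments leads to posted prices [9]. Resistance to a contract between the seller and one bidder forces a truthful mechanism's payout to zero [7].

**Open Problems:** The main question is limited supply. There a losing bid can make a rival offer infeasible at no cost, which breaks inequality (3). It is also open whether an arbitrary approximation algorithm can achieve the additive term of Theorem 1, or can be combined with shill-proofness. Finally, the market size in Theorem 10 is very large, and it would be useful to find valuation classes for which it is polynomial.

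## References

[1] J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 2013.

[2] M. Akbarpour and S. Li. Credible auctions: a trilemma. *Econometrica*, 2020.

[3] M.-F. Balcan and A. Blum. Approximation algorithms and online mechanisms for item pricing. In *EC*, 2006.

[4] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 2008.

[5] O. Ben-Zwi and I. Newman. Optimal bi-valued auctions. arXiv:1106.4677.

[6] S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. arXiv:1902.10315.

[7] H. Chung and E. Shi. Foundations of transaction fee mechanism design. arXiv:2111.03151.

[8] A. Goldberg and J. Hartline. Competitiveness via consensus. In *SODA*, 2003.

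[9] A. Goldberg and J. Hartline. Collusion-resistant mechanisms for single-parameter agents. In *SODA*, 2005.

[10] A. Goldberg, J. Hartline, and A. Wright. Competitive auctions and digital goods. In *SODA*, 2001.

[11] B. Ha and J. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. arXiv:1108.4744.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[13] A. Komo, S. D. Kominers, and T. Roughgarden. Shill-proof auctions. arXiv:2404.00475.

[14] R. Lavi, O. Sattath, and A. Zohar. Redesigning Bitcoin's fee market. arXiv:1709.08881.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[16] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[17] M. Pan, B. Mazorra, C. Schlegel, and A. Mamageishvili. On Sybil-proof mechanisms. arXiv:2407.14485.

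[18] T. Roughgarden. Transaction fee mechanism design. In *EC*, 2021.

[19] L. Wagman and V. Conitzer. Optimal false-name-proof voting rules with costly voting. In *AAAI*, 2008.

[20] A. C.-C. Yao. An incentive analysis of some Bitcoin fee designs. In *ICALP*, 2020.

[21] M. Yokoo, Y. Sakurai, and S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in Internet auctions. *Games and Economic Behavior*, 2004.
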